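\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eL}{\eta_{\mathrm{L}}}
\newcommand{\eG}{\eta_{\mathrm{G}}}
\newcommand{\eS}{\eta_{\star}}

\begin{document}

\title{Optimal Out-of-Sample Guarantees for\\ Machine Learning from Locally Private Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study the training of a model with a Lipschitz loss on a dataset that was released under local differential privacy before the loss was chosen. Farokhi's distributionally-robust guarantee for this problem uses a Wasserstein ball whose radius stays of the order of the noise, however large the dataset. We replace the ball with an ambiguity set built from noise-corrected losses. Training is again a Lipschitz-regularized problem, but the radius now tends to zero and also bounds the excess risk. For Laplace noise and for Gaussian noise, we determine the smallest possible radius as a function of the dataset size, noise level, confidence, and model complexity. We then determine the smallest radius over all $(\epsilon,\delta)$-locally private mechanisms that do not depend on the loss, for every $\epsilon$ and $\delta$, and give a mechanism that attains it. With $n$ records, $d\geq3$ protected attributes, and $\delta=0$, this radius decays as $n^{-1/d}$, compared with $n^{-1/(4d)}$ for Laplace noise. The upper and lower bounds match up to constants that depend only on $d$.
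\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{D}{atasets} are often collected once and then used to train models that nobody had in mind at the time of collection. Local differential privacy~\cite{dwork,duchi} suits this practice. Each individual randomizes their own record, and the result can be reused at no further cost in privacy. An analyst who receives such a dataset needs a model that performs well on clean data, together with a reliable bound on its risk.

Farokhi~\cite{farokhi} obtained such a bound by Wasserstein distributionally-robust optimization~\cite{esfahani}. His Theorem~4 concerns the minimizer of the average loss on the noisy data plus $\rho L(\theta)$, where $L(\theta)$ is the Lipschitz constant of the loss of model $\theta$. With probability at least $1-\beta$, the risk of this minimizer does not exceed the optimal value, provided that
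\begin{align}\label{eq:old}
\rho=\zeta(\beta)+\sqrt{2p}\,b\qquad\text{or}\qquad\rho=\zeta(\beta)+\sqrt{p}\,\sigma
\end{align}
for Laplace noise of scale $b$ or Gaussian noise of standard deviation $\sigma$, respectively. Here $p$ is the dimension of a record and $\zeta(\beta)$ is of order $n^{-1/\max\{p,2\}}$. The second term in~\eqref{eq:old} does not decrease with $n$, and the trained model can remain suboptimal forever (see Remark~\ref{rem:large}).

Later studies of robust optimization with noisy data place the ambiguity set in the space of observations~\cite{vanparys,farokhi23,hsieh}. They establish large-deviation efficiency, finite-sample coverage, or consistency. Another option is to estimate the clean distribution first. Wasserstein deconvolution has logarithmic rates for Gaussian noise~\cite{dm}. For Laplace noise, the rate on the line is $n^{-1/5}$~\cite{dfm}, the exponent $1/(4d+1)$ is reported in dimension $d$~\cite{rousseau}, and varying noise levels on the line are treated in~\cite{xiong}. With an optimized mechanism and bounded $\epsilon$, an $s$-smooth density in dimension $d\geq2$ can be estimated against first-order Sobolev test functions at the rate $(n\epsilon^2)^{-(s+1)/(2s+2d)}$~\cite{albert}; formally setting $s=0$ gives the exponent $1/(2d)$. These estimators pay for accuracy on all test functions, while the analyst needs only the losses of one model class. Bias-corrected training on a Gaussian release is studied in~\cite{dufraiche} for sufficiently regular losses. Mechanisms tailored to a known loss, functional, or finite set of queries appear in~\cite{smith,wang,rohde,edmonds}, and \cite{wang} also releases smooth queries. To our knowledge, the best guarantee in the setting of~\cite{farokhi} has not been identified.

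In this paper, we identify it. Let $d$ be the number of protected attributes. Let $t$ be the complexity of the model class plus $\log(1/\beta)$, where complexity means the logarithm of a covering number or, for convex problems, the number of parameters. Put $\tau=t/n$. We show that~\eqref{eq:old} can be replaced by a constant multiple of
\begin{align}\label{eq:r}
r(\tau):=\min\{1,\sqrt{\tau}+\eta(\tau)\},
\end{align}
where the privacy term $\eta$ is
\begin{subequations}\label{eq:eta}
\begin{align}
\eL(\tau)&:=\frac{b}{(1+b)^{1/4}}\,\tau^{1/(4d)} &&\text{for Laplace noise},\\
\eG(\tau)&:=\frac{\log(1+\sigma\sqrt{\Lambda})}{\Lambda},\quad \Lambda:=\log(e/\tau), &&\text{for Gaussian noise},\\
\eS(\tau)&:=\sqrt{\frac{\tau}{\tau+\delta}}\;\omega_d\!\left(\frac{\tau+\delta}{\kappa}\right),\quad\kappa:=\frac{(e^\epsilon-1)^2}{e^\epsilon}, &&\text{for a new mechanism}.
\end{align}
\end{subequations}
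Here $\omega_d(u):=1$ for $u\geq1$ and, for $0<u<1$,
\begin{align*}
\omega_1(u):=\sqrt{u},\qquad \omega_2(u):=\sqrt{u\log(e/u)},\qquad \omega_d(u):=u^{1/d}\quad(d\geq3).
\end{align*}
The new guarantees, Theorems~\ref{thm:main} and~\ref{thm:convex}, also bound the distance from the optimal risk. The first two cases use exactly the data of~\cite{farokhi}, and the radius vanishes for every loss class admitted there. Theorem~\ref{thm:lower} shows that no learner improves on $\eL$ or $\eG$ in the worst case. It also shows that no $(\epsilon,\delta)$-locally private release improves on $\eS$ without knowing the loss, even with sequential interaction. These statements hold at all privacy levels and have no logarithmic gaps.

Several tools are borrowed. The identities that undo Laplace and Gaussian noise come from measurement-error models~\cite{hong,stefanski}. The order $\log\log n/\log n$, which $\eG$ has for fixed $\sigma$ and $t$, is classical for non-smooth functionals~\cite{lepski,cai}, and the pairing of a bias--variance bound with a two-point bound follows~\cite{donoho,polyanskiy}. Our mechanism combines randomized response on a large alphabet~\cite{kairouz} with orthogonal expansions~\cite{duchi,wang,albert}; frequency-dependent weights serve a similar purpose under central privacy in~\cite{musco,ding}. Theorem~\ref{thm:convex} uses localized Gibbs measures~\cite{catoni,kalai}. The lower bound uses Assouad's method~\cite{tsybakov} and an information bound of the kind developed in~\cite{acharya,barnes}.

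\section{Overview of Polynomial Approximation}\label{sec:approx}
This section collects two classical facts~\cite[Chapters 4 and 7]{devore} and the consequences that we need. Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences, and $\asymp$ denotes equality up to such constants.

The first fact is due to Jackson. For each integer $M\geq1$, there is an even trigonometric polynomial of degree at most $M$ that is a probability density on $[-\pi,\pi]$ with first absolute moment at most $C/M$. Let $G:\mathbb{R}^d\to\mathbb{R}$ be $A$-Lipschitz, and even and $2\pi$-periodic in each coordinate. Convolving each coordinate with Jackson's kernel gives a linear combination $G_M$ of the functions $\prod_i\cos(\nu_i\alpha_i)$, $\nu\in\{0,\dots,M\}^d$, such that
\begin{align}\label{eq:jackson}
\|G-G_M\|_\infty\leq CA/M,\qquad \|G_M\|_\infty\leq\|G\|_\infty,\qquad G_M\text{ is $A$-Lipschitz}.
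\end{align}
For $\nu\in\mathcal{V}_M:=\{0,\dots,M\}^d\setminus\{0\}$, define
\begin{align*}
\phi_\nu(x):=\prod_{i=1}^d\cos(\pi\nu_ix_i),\qquad S_M:=\sum_{\nu\in\mathcal{V}_M}\|\nu\|^{-2},\qquad w_\nu:=\frac{\|\nu\|^{-2}}{S_M}.
\end{align*}
On $[0,1]^d$, the $\phi_\nu$ are orthogonal, have mean zero, and satisfy $2^{-d}\leq\int\phi_\nu^2\leq1$. The sum $S_M$ is of order $1$, $\log(eM)$, and $M^{d-2}$ for $d=1$, $d=2$, and $d\geq3$, respectively. Let $g$ be $A$-Lipschitz on $[0,1]^d$. Applying~\eqref{eq:jackson} to the even periodic extension of $g(\cdot/\pi)$, and Parseval's identity to the gradient of the result, gives coefficients with
\begin{align}\label{eq:cos}
\Big\|g-a_0-\sum_{\nu\in\mathcal{V}_M}a_\nu\phi_\nu\Big\|_\infty\leq\frac{CA}{M},\qquad |a_0|\leq\|g\|_\infty,\qquad\sum_{\nu\in\mathcal{V}_M}\frac{a_\nu^2}{w_\nu}\leq CA^2S_M.
\end{align}

The second fact is due to Bernstein. A complex polynomial of degree at most $M$ that is bounded by one on $[-1,1]$ is bounded at $z\in\mathbb{C}$ by $(a+\sqrt{a^2-1})^M$, where $a=(|z-1|+|z+1|)/2$. If $z=x+\xi$ with $x\in[-1/2,1/2]$, then $a-1\leq C\min\{|\xi|,|\xi|^2\}$, so the bound is at most $(1+C|\xi|)^M$. We rescale and apply this to one coordinate at a time. Every polynomial $P$ of degree at most $M$ in each of $d$ variables then satisfies
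\begin{align}\label{eq:bernstein}
|P(x+\xi)|\leq(1+C\|\xi\|)^{dM}\max_{[-2,2]^d}|P|,\qquad x\in[0,1]^d,\ \xi\in\mathbb{C}^d.
\end{align}

\section{Distributionally-Robust Machine Learning with Corrected Losses}
\subsection{Risk Minimization}
The records $(x_i,y_i)_{i=1}^n$ are drawn independently from an unknown distribution $\PP$ on $[0,1]^d\times\mathcal{Y}$. As in~\cite{farokhi}, the features $x_i$ lie in a box and are randomized, while the labels $y_i$ are published unchanged. Bounded labels that need protection can be appended to $x_i$. We write $f_\theta(x,y)$ for the loss of model $\theta\in\Theta$, and set
\begin{align*}
R(\theta):=\E^{\PP}\{f_\theta\},\qquad J^*:=\inf_{\theta\in\Theta}R(\theta).
\end{align*}
All functions are taken to be jointly measurable.

\begin{assumption}\label{as:moment}
A function $m:\mathcal{Y}\to[1,\infty)$ with $\E^{\PP}\{m(y)\}\leq2$ is known.
\end{assumption}

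Let $\mathcal{F}$ be the set of functions $g$ such that, for every $y$, $g(\cdot,y)$ is $1$-Lipschitz and $g(0,y)^2\leq m(y)$.

\begin{assumption}\label{as:loss}
For each $\theta$, $f_\theta=f_\theta^0+L(\theta)g_\theta$ with $f_\theta^0\in\mathbb{R}$, $L(\theta)\geq0$, and $g_\theta\in\mathcal{F}$.
\end{assumption}

These assumptions are weaker than those of~\cite{farokhi}, which require an exponential moment and Lipschitz continuity in $(x,y)$. Indeed, suppose that $f_\theta$ is $L_0(\theta)$-Lipschitz in $(x,y)$ and that $\E^{\PP}\{\|y-y_0\|^2\}\leq V$ for some $y_0\in\mathcal{Y}$ and $V\geq1$. We may then take
\begin{align}\label{eq:embed}
m(y)=1+\|y-y_0\|^2/V,\qquad f^0_\theta=f_\theta(0,y_0),\qquad L(\theta)=\sqrt{V}L_0(\theta).
\end{align}
For bounded losses, $m\equiv1$ suffices.

\subsection{Locally Private Mechanisms}
A mechanism is a Markov kernel $Q$ that turns $x_i$ into a report $z_i$. The analyst observes $(z_i,y_i)_{i=1}^n$.

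\begin{definition}[Local Differential Privacy]
Let $\epsilon>0$ and $\delta\in[0,1]$. The mechanism $Q$ is $(\epsilon,\delta)$-locally private if $Q(\mathcal{A}|x)\leq e^\epsilon Q(\mathcal{A}|x')+\delta$ for all $x,x'\in[0,1]^d$ and all measurable $\mathcal{A}$.
\end{definition}

The \emph{Laplace mechanism} adds independent Laplace noise of scale $b$ to each coordinate. The \emph{Gaussian mechanism} adds independent centered normal noise of variance $\sigma^2$. The choices in~\cite{farokhi} are $b=d/\epsilon$ and $\sigma=\sqrt{2\log(1.25/\delta)}\,d/\epsilon$. Our results hold for all $b,\sigma>0$.

The third mechanism, which we call the \emph{cosine mechanism}, depends only on $\epsilon$, $\delta$, and a number $\tau\in(0,1]$. Put
\begin{align}\label{eq:par}
u:=\frac{\tau+\delta}{\kappa},\quad h:=\omega_d(u),\quad q:=\lfloor e^{\epsilon/d}\rfloor,\quad M:=\Big\lceil\frac{1}{qh}\Big\rceil,\quad\lambda:=\frac{e^\epsilon-1}{e^\epsilon-1+2q^d}.
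\end{align}
On input $x$, it proceeds as follows.
\begin{enumerate}
\item Write $x=(j+v)/q$ with $j\in\{0,\dots,q-1\}^d$ and $v\in[0,1]^d$, breaking ties by a fixed rule.
\item Draw $\nu\in\mathcal{V}_M$ with probabilities $w_\nu$, and then a sign $s\in\{-1,1\}$ with mean $\phi_\nu(v)$.
\item With probability $\lambda$, set $(\tilde\jmath,\tilde s)=(j,s)$. Otherwise draw $(\tilde\jmath,\tilde s)$ uniformly from its $2q^d$ possible values.
\item Report $(\nu,\tilde\jmath,\tilde s)$. Independently, with probability $\delta$, append $x$ to the report.
\end{enumerate}
The disclosure in the last step is included to identify the limit of what the definition permits. It is absent when $\delta=0$, and it affects our bounds only by a constant factor when $\delta\leq\tau$.

\begin{proposition}
The cosine mechanism is $(\epsilon,\delta)$-locally private.
\end{proposition}

\begin{IEEEproof}
The law of $\nu$ does not depend on $x$. Given $\nu$ and $x$, each value of $(\tilde\jmath,\tilde s)$ has probability between $(1-\lambda)/(2q^d)$ and $\lambda+(1-\lambda)/(2q^d)$. The ratio of these two numbers is $e^\epsilon$. The reports to which $x$ is appended have total probability $\delta$.
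\end{IEEEproof}

\subsection{Loss Correction}
Fix $0<t\leq n$, put $\tau=t/n$, and fix one of the three mechanisms. Let $\eta$ be the corresponding term in~\eqref{eq:eta}, and let $r=r(\tau)$ be as in~\eqref{eq:r}. We will use two elementary bounds for $\eG$:
\begin{align}\label{eq:G}
\Lambda\leq\frac{1}{\eG}\log\Big(1+\frac{\sigma^2}{\eG}\Big)\leq2\Lambda,\qquad \sigma^2\leq\eG^2\Lambda e^{2\eG\Lambda}.
\end{align}
To see them, put $a=\sigma\sqrt\Lambda$, so that $\log(1+a)=\eG\Lambda$. Since $1\leq a/\log(1+a)\leq1+a$, we have $a\leq\sigma^2/\eG\leq a(1+a)$ and $\sigma/\eG\leq\sqrt\Lambda(1+a)$. These give~\eqref{eq:G}.

The next proposition shows that any Lipschitz function of the clean features can be estimated from one report with small bias and controlled variance.

\begin{proposition}\label{prop:correct}
For every $1$-Lipschitz $g:[0,1]^d\to\mathbb{R}$ with $g(0)=0$, there is a function $\psi_g$ of the report such that, for all $x$,
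\begin{align}\label{eq:correct}
|\E\{\psi_g(z)|x\}-g(x)|\leq Cr,\qquad \E\{\psi_g(z)^2|x\}\leq Cr^2/\tau.
\end{align}
\end{proposition}

\begin{IEEEproof}
Since $|g|\leq\sqrt d$, the choice $\psi_g=0$ works whenever $\eta$ exceeds a constant depending on $d$. If $\eta\leq1$, then $r\geq\max\{\sqrt\tau,\eta\}$. It therefore suffices to bound the bias by $C\eta$ and the second moment by $C(1+\eta^2/\tau)$. Extend $g$ to $\mathbb{R}^d$ by composing it with the projection onto the cube.

\emph{Laplace mechanism.} We may assume that $\eta\leq1$, and we always have $\eta\leq b$. Multiply $g$ by a fixed Lipschitz cutoff that equals one on $[0,1]^d$ and zero outside $[-1,2]^d$. Convolve the product with $\eta^{-d}K(\cdot/\eta)$, where $K$ is a fixed smooth probability density supported in the unit ball, and call the result $G$. Then $G$ is bounded by $C$ and supported in $[-2,3]^d$, and $|G-g|\leq C\eta$ on the cube. Its derivatives of order $l\in\{1,\dots,2d\}$ are bounded by $C\eta^{1-l}$. Set
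\begin{align*}
\psi_g:=\prod_{i=1}^d(1-b^2\partial_i^2)\,G.
\end{align*}
The noise has characteristic function $\prod_i(1+b^2\xi_i^2)^{-1}$, so $\E\{\psi_g(z)|x\}=G(x)$. As $\eta\leq b$, we have $|\psi_g|\leq C+C\eta(b/\eta)^{2d}$. The noise density is at most $(2b)^{-d}$, so $z$ falls in $[-2,3]^d$ with probability at most $C(1+b)^{-d}$. Hence
\begin{align*}
\E\{\psi_g(z)^2|x\}\leq C+C\eta^2(b/\eta)^{4d}(1+b)^{-d}=C+C\eta^2/\tau.
\end{align*}

\emph{Gaussian mechanism.} Apply~\eqref{eq:jackson} to $G(\alpha)=g(3\cos\alpha_1,\dots,3\cos\alpha_d)$, with a degree $M$ to be chosen. Then $G_M(\alpha)=P(3\cos\alpha_1,\dots,3\cos\alpha_d)$ for a polynomial $P$ of degree at most $M$ in each variable. On $[-3,3]^d$, we have $|P-g|\leq C/M$ and $|P|\leq\sqrt d$. Since $G_M$ is $3$-Lipschitz, $|\partial_iP|\leq1/|\sin\alpha_i|\leq2$ on $[-2,2]^d$. Set
\begin{align*}
\psi_g(z):=\E\{\operatorname{Re}P(z+\ii\sigma\xi')\},\qquad\xi'\sim\mathcal{N}(0,I).
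\end{align*}
Given $x$, we have $z+\ii\sigma\xi'=x+\sigma\xi$, where $\xi$ has independent, rotation-invariant complex normal coordinates. Every non-constant monomial in $\xi$ has mean zero, so $\E\{\psi_g(z)|x\}=P(x)$. Applying~\eqref{eq:bernstein} to each $\partial_iP$ gives
\begin{align*}
|P(x+\sigma\xi)-P(x)|\leq C\sigma\|\xi\|(1+C\sigma\|\xi\|)^{dM}.
\end{align*}
Consider $\E\{(1+C\sigma\|\xi\|)^{4dM}\}$. If $\sigma^2M\leq1$, we bound it by $\E\{e^{CM\sigma\|\xi\|}\}\leq Ce^{CM^2\sigma^2}$. If $\sigma^2M>1$, we bound it by $(1+C\sigma\sqrt M)^{4dM}$, using Minkowski's inequality and the growth of normal moments. In both cases, the Jensen and Cauchy--Schwarz inequalities yield
\begin{align*}
\E\{\psi_g(z)^2|x\}\leq C+C\sigma^2(1+\sigma^2M)^{C_1M}
\end{align*}
for a constant $C_1\geq1$ depending only on $d$. We may assume that $\eta\leq1/(8C_1)$, and we take $M=\lfloor1/(8C_1\eta)\rfloor$. The bias is then at most $C\eta$. By~\eqref{eq:G}, $(1+\sigma^2M)^{C_1M}\leq e^{\Lambda/4}$ and $\sigma^2\leq\eta^2\Lambda e^{\Lambda/4}$. The second moment is thus at most $C+C\eta^2e^\Lambda\leq C+C\eta^2/\tau$.

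\emph{Cosine mechanism.} We use the parameters in~\eqref{eq:par}. We first construct a function $\psi^0$ of $(\nu,\tilde\jmath,\tilde s)$ such that, with $\bar g(x):=\E\{\psi^0|x\}$,
\begin{align}\label{eq:pure}
|\bar g-g|\leq Ch,\qquad\E\{(\psi^0)^2|x\}\leq C\Big(1+\frac{h^2}{u\kappa}\Big).
\end{align}
If $u\geq1$, then $h=1$ and $\psi^0=0$ works. Let $u<1$, so that $h^2\geq u$. Let $a_{j,0}$ and $a_{j,\nu}$ be the coefficients in~\eqref{eq:cos} of the $(1/q)$-Lipschitz function $v\mapsto g((j+v)/q)$. Define
\begin{align*}
\psi^0:=\frac1\lambda\Big(a_{\tilde\jmath,0}+\tilde s\,\frac{a_{\tilde\jmath,\nu}}{w_\nu}-\frac{1-\lambda}{q^d}\sum_{j'}a_{j',0}\Big).
\end{align*}
The last term cancels the mean contribution of the uniform draw in step~3. Therefore $\bar g(x)=a_{j,0}+\sum_\nu a_{j,\nu}\phi_\nu(v)$, and $|\bar g-g|\leq C/(qM)\leq Ch$. Given $x$, the variables $\tilde\jmath$ and $\nu$ are independent. Also, $q^d\leq e^\epsilon$ implies $\lambda^{-2}\leq9e^\epsilon/\kappa$. Hence~\eqref{eq:cos} gives
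\begin{align*}
\E\{(\psi^0)^2|x\}\leq\frac{Ce^\epsilon}{\kappa}\Big(1+\frac{S_M}{q^2}\Big).
\end{align*}
We have $e^\epsilon/\kappa=(1+1/(e^\epsilon-1))^2\leq2+2/\kappa\leq2+2h^2/(u\kappa)$. This proves~\eqref{eq:pure} if $d=1$ or $M=1$, because then $S_M\leq C$. Otherwise, we use $M\leq2/(qh)$ and $e^\epsilon\leq(2q)^d$. For $d\geq3$, they give $e^\epsilon S_M/q^2\leq Ch^{2-d}=Ch^2/u$. For $d=2$, they give $e^\epsilon S_M/q^2\leq C\log(e/u)=Ch^2/u$. Thus~\eqref{eq:pure} holds in all cases.

Now let $\psi_g:=\psi^0+(g(x)-\bar g(x))/(\tau+\delta)$ if $x$ is appended to the report, and $\psi_g:=\psi^0$ otherwise. The bias is $|g-\bar g|\tau/(\tau+\delta)\leq C\eta$. Since $u\kappa=\tau+\delta$, the second moment is at most $C(1+h^2/(\tau+\delta))=C(1+\eta^2/\tau)$.
\end{IEEEproof}

For $g\in\mathcal{F}$, let $\Psi_g(z,y):=g(0,y)+\psi_{g(\cdot,y)-g(0,y)}(z)$. This function is measurable, since each construction above involves only evaluations and integrals of $g$. We estimate $\E^{\PP}\{g\}$ by
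\begin{align}\label{eq:est}
\widehat E_n(g):=\frac rt\sum_{i=1}^n\operatorname{clip}\Big(\frac{\tau}{r}\Psi_g(z_i,y_i)\Big),
\end{align}
where $\operatorname{clip}$ is the projection onto $[-1,1]$.

\begin{proposition}\label{prop:mgf}
Under Assumption~\ref{as:moment}, there is a constant $C_0$, depending only on $d$, such that every $g\in\mathcal{F}$ satisfies
\begin{align*}
\E\Big\{\exp\Big(\frac tr\,\big|\widehat E_n(g)-\E^{\PP}\{g\}\big|\Big)\Big\}\leq2e^{C_0t}.
\end{align*}
\end{proposition}

\begin{IEEEproof}
Let $X=\tau\Psi_g(z_1,y_1)/r$ and $Y=\operatorname{clip}(X)$. Proposition~\ref{prop:correct}, Assumption~\ref{as:moment}, and $r^2\geq\tau$ give $\E\{X^2\}\leq C\tau$ and $|\E\{X\}-\tau\E^{\PP}\{g\}/r|\leq C\tau$. Moreover, $|X-Y|\leq X^2$ and $e^{\pm Y}\leq1\pm Y+Y^2$. Hence $\E\{e^{\pm Y}\}\leq\exp(\pm\tau\E^{\PP}\{g\}/r+C_0\tau)$. Raise this to the power $n$, move the mean to the left-hand side, and add the bounds for the two signs.
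\end{IEEEproof}

\subsection{Distributionally-Robust Training}
A finite set $\mathcal{G}\subseteq\mathcal{F}$ is an \emph{$r$-cover} of the model class if, for every $\theta$, some $g_{[\theta]}\in\mathcal{G}$ satisfies $|g_\theta(x,y)-g_{[\theta]}(x,y)|\leq r\,m(y)$ for all $(x,y)$. Given such a cover, we define the ambiguity set
\begin{align*}
\mathcal{B}_n:=\Big\{\GG:\ \E^{\GG}\{m\}\leq2\ \text{ and }\ |\E^{\GG}\{g\}-\widehat E_n(g)|\leq(C_0+1)r\ \text{ for all }g\in\mathcal{G}\Big\}.
\end{align*}
The corresponding robust problem and its regularized relaxation are
\begin{align}
\hat J_n&:=\min_{\theta\in\Theta}\ \sup_{\GG\in\mathcal{B}_n}\E^{\GG}\{f_\theta\},\label{eq:dro}\\
\tilde J_n&:=\min_{\theta\in\Theta}\ \big[\widehat R_n(\theta)+\rho L(\theta)\big],\label{eq:reg}
\end{align}
where $\widehat R_n(\theta):=f^0_\theta+L(\theta)\widehat E_n(g_{[\theta]})$ and
\begin{align}\label{eq:rho}
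\rho:=3(C_0+1)\,r(t/n).
\end{align}
We state the guarantee for exact minimizers. For an approximate minimizer, the attained objective value replaces the optimal value, and the optimization error is added to the last bound.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:moment} and~\ref{as:loss} hold, and let the data be released by the Laplace, Gaussian, or cosine mechanism. Let $\beta\in(0,1)$, and let $\mathcal{G}$ be an $r(t/n)$-cover with $\log(2|\mathcal{G}|/\beta)\leq t\leq n$. Then, with probability at least $1-\beta$, we have $\PP\in\mathcal{B}_n$ and every minimizer $\tilde\theta_n$ of~\eqref{eq:reg} satisfies
\begin{align}\label{eq:guarantee}
J^*\leq R(\tilde\theta_n)\leq\tilde J_n\leq\inf_{\theta\in\Theta}\big[R(\theta)+2\rho L(\theta)\big].
\end{align}
On the same event, these inequalities hold for $\hat J_n$ and every minimizer of~\eqref{eq:dro}.
\end{theorem}

\begin{IEEEproof}
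By Proposition~\ref{prop:mgf} and Markov's inequality, $\PP$ violates the constraint of a given $g\in\mathcal{G}$ with probability at most $2e^{-t}$. Hence $\PP\in\mathcal{B}_n$ with probability at least $1-\beta$. For every $\GG\in\mathcal{B}_n$, we have $\E^{\GG}\{|g_\theta-g_{[\theta]}|\}\leq2r$, and so
\begin{align*}
|\E^{\GG}\{f_\theta\}-\widehat R_n(\theta)|\leq(C_0+3)rL(\theta)\leq\rho L(\theta).
\end{align*}
When $\PP\in\mathcal{B}_n$, it follows that, for all $\theta$,
\begin{align*}
R(\theta)\leq\sup_{\GG\in\mathcal{B}_n}\E^{\GG}\{f_\theta\}\leq\widehat R_n(\theta)+\rho L(\theta)\leq R(\theta)+2\rho L(\theta).
\end{align*}
Both claims follow by minimizing over $\theta$.
\end{IEEEproof}

For a model with $k$ real parameters, a cover typically contributes $k\log n$ to $t$. The logarithm can be removed for convex problems by sampling the model from a Gibbs distribution.

\begin{theorem}\label{thm:convex}
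Let Assumptions~\ref{as:moment} and~\ref{as:loss} hold with $L(\theta)\equiv L>0$. Let $\Theta\subset\mathbb{R}^k$ be compact and convex with non-empty interior, and let $R$ be convex and continuous. Suppose that $t:=\log(2^{k+1}/\beta)\leq n$. For any of the three mechanisms, put $\widehat R_n(\theta):=f_\theta^0+L\widehat E_n(g_\theta)$ and $\gamma:=t/(3Lr)$. Draw $\tilde\theta_n$ from the density on $\Theta$ proportional to $e^{-\gamma\widehat R_n}$. Then, with probability at least $1-\beta$,
\begin{align*}
J^*\leq R(\tilde\theta_n)\leq\widehat R_n(\tilde\theta_n)+\rho L\leq J^*+3\rho L.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Write $U=R-J^*$ and $Z=\widehat R_n-R$. Let $\mu$ be the probability measure on $\Theta$ with density proportional to $e^{-\gamma U}$, and let $\theta^*$ minimize $R$. Convexity gives $U((\theta+\theta^*)/2)\leq U(\theta)/2$. A change of variables then gives $\int_\Theta e^{-\gamma U/2}\dd\theta\leq2^k\int_\Theta e^{-\gamma U}\dd\theta$, that is, $\int e^{\gamma U/2}\dd\mu\leq2^k$.

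Given the data, the density of $\tilde\theta_n$ with respect to $\mu$ is $e^{-\gamma Z}/\int e^{-\gamma Z}\dd\mu$. By Jensen's inequality, this is at most $e^{-\gamma Z}\int e^{\gamma Z}\dd\mu$. Put $W=U(\tilde\theta_n)/2+|Z(\tilde\theta_n)|$. As $\mu$ does not depend on the data,
\begin{align*}
\E\{e^{\gamma W}\}\leq\iint e^{\gamma U(\theta)/2}\,\E\big\{e^{2\gamma|Z(\theta)|+\gamma|Z(\theta')|}\big\}\,\mu(\dd\theta)\mu(\dd\theta')\leq2^{k+1}e^{C_0t}=\beta e^{(C_0+1)t}.
\end{align*}
The second inequality uses H\"older's inequality with exponents $3/2$ and $3$, followed by Proposition~\ref{prop:mgf}. By Markov's inequality, $W\leq(C_0+1)t/\gamma=\rho L$ with probability at least $1-\beta$. On this event, $|Z(\tilde\theta_n)|\leq\rho L$ and $U(\tilde\theta_n)+Z(\tilde\theta_n)\leq2\rho L$, which proves the claim.
\end{IEEEproof}

\begin{remark}[Large Datasets]\label{rem:large}
No restriction on the model class is needed for $\rho$ to vanish in the setting of~\cite{farokhi}. With $\mathcal{Y}\subseteq\mathbb{R}^{p-d}$ and the normalization~\eqref{eq:embed}, the functions $g_\theta$ are $1$-Lipschitz in $(x,y)$ and vanish at $(0,y_0)$. Moreover, $|g_\theta|/m\to0$ uniformly as $\|y\|\to\infty$. By the Arzel\`a--Ascoli theorem, finite covers exist at every scale. Hence, for each fixed $\tau$, Theorem~\ref{thm:main} applies with $t=\tau n$ for all large $n$, and $r(\tau)\to0$ as $\tau\to0$.

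In contrast, the weight~\eqref{eq:old} can prevent consistency. Take $\Theta=\{0,1\}$, $f_\theta=\theta(x_1-1/2)$, and $L(\theta)=\theta$. Let the first feature equal $1/2-a$ almost surely, where $0<a<\min\{1/2,\sqrt{2p}\,b\}$. Under Laplace noise, the objective of~\cite{farokhi} is zero at $\theta=0$ and tends to $\sqrt{2p}\,b-a>0$ at $\theta=1$. The excess risk of its minimizer therefore tends to $a$.
\end{remark}

\begin{remark}[Regression]
Let $|y|\leq1$ and $m\equiv1$. Theorem~\ref{thm:convex} covers linear and logistic regression over a convex body $\Theta$, with $k=d+1$. For the absolute loss $f_\theta=|\theta^\top[x^\top\;1]^\top-y|$, we may also let $\Theta=\mathbb{R}^{d+1}$ and take $L(\theta)=1+\|\theta\|$. Each $g_\theta$ is then the absolute value of a linear form in $(x,1,y)$ with coefficient vector in the unit ball. There is thus an $r$-cover of size $(C/r)^{d+2}$, and~\eqref{eq:reg} is a norm-regularized problem with $t\leq C\log(en/\beta)$.
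\end{remark}

\section{Optimality of the Radius}\label{sec:lower}
In this section, we show that~\eqref{eq:rho} cannot be improved. Let $\mathcal{Q}$ be a family of mechanisms. A \emph{release protocol over $\mathcal{Q}$} visits the individuals in order and applies a mechanism $Q_i\in\mathcal{Q}$ to $x_i$. The choice of $Q_i$ may depend on shared randomness, on the earlier reports and labels, and on $y_i$. It may not depend on the loss. A \emph{learner} is any randomized rule that sees the loss and the whole transcript and returns some $\hat\theta\in\Theta$.

For a distribution $\PP_0$ on $[0,1]^d$, a bounded function $\varphi$, and a mechanism $Q$, define
\begin{align*}
I(Q,\varphi):=\E\big\{(\E\{\varphi(x)|z\})^2\big\},\qquad x\sim\PP_0,\quad z\sim Q(\cdot|x).
\end{align*}

\begin{definition}[Blindness]
The family $\mathcal{Q}$ is $(\tau,D)$-blind if there are a distribution $\PP_0$ and a random pair of functions $(\varphi,g)$ on $[0,1]^d$, taking finitely many values, with two properties:
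\begin{enumerate}
\item every value satisfies $|\varphi|\leq1/2$, $\E^{\PP_0}\{\varphi\}=0$, and $\E^{\PP_0}\{g\varphi\}\geq D$, with $g$ being $1$-Lipschitz;
\item for each $Q\in\mathcal{Q}$, the mean of $I(Q,\varphi)$ over the random pair is at most $\tau$.
\end{enumerate}
\end{definition}

The next proposition limits how many directions a private mechanism can observe well.

\begin{proposition}\label{prop:info}
If $\PP_0$ is uniform on $[0,1]^d$ and $Q$ is $(\epsilon,\delta)$-locally private, then, for every $M\geq1$,
\begin{align*}
\sum_{\nu\in\mathcal{V}_M}I(Q,\phi_\nu)\leq6\kappa+12\delta|\mathcal{V}_M|.
\end{align*}
\end{proposition}

\begin{IEEEproof}
Let $\Pi$ be the joint law of $(x,z)$, let $\bar Q$ be the law of $z$, and let $\Pi_0=\PP_0\otimes\bar Q$. Apply the privacy inequality to the sections of a measurable set $\mathcal{A}$ and average over both inputs. This gives $\Pi(\mathcal{A})\leq e^\epsilon\Pi_0(\mathcal{A})+\delta$ and $\Pi_0(\mathcal{A})\leq e^\epsilon\Pi(\mathcal{A})+\delta$.

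Let $F$ be the density, with respect to $\Pi_0$, of the absolutely continuous part of $\Pi$. Let $F'$ be the projection of $F$ onto $[e^{-\epsilon},e^\epsilon]$. Then
\begin{align*}
\Pi-F'\Pi_0=(\Pi-e^\epsilon\Pi_0)_+-(e^{-\epsilon}\Pi_0-\Pi)_+,
\end{align*}
and each measure on the right has mass at most $\delta$. For $\bar Q$-almost every $z$, we have $\int F(x,z)\dd x\leq1$, and hence $\int|F'-1|\dd x\leq\int|F-1|\dd x\leq2$.

Put $\mu_\nu(z)=\E\{\phi_\nu(x)|z\}$ and $\mu'_\nu(z)=\int\phi_\nu F'\dd x=\int\phi_\nu(F'-1)\dd x$. The preceding bounds give $\int|\mu_\nu-\mu'_\nu|\dd\bar Q\leq2\delta$ and $|\mu_\nu-\mu_\nu'|\leq3$. Thus $\int(\mu_\nu-\mu'_\nu)^2\dd\bar Q\leq6\delta$. By Bessel's inequality,
\begin{align*}
\sum_\nu\mu'_\nu(z)^2\leq\int(F'-1)^2\dd x\leq(e^\epsilon-1)\min\{e^\epsilon-1,2\}\leq3\kappa.
\end{align*}
The claim follows from $\mu_\nu^2\leq2(\mu'_\nu)^2+2(\mu_\nu-\mu_\nu')^2$.
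\end{IEEEproof}

\begin{proposition}\label{prop:blind}
Let $\tau\in(0,1]$. Each of the following families is $(\tau,c\,r(\tau))$-blind: the Laplace mechanism alone, with $\eta=\eL$; the Gaussian mechanism alone, with $\eta=\eG$; and all $(\epsilon,\delta)$-locally private mechanisms, with $\eta=\eS$.
\end{proposition}

\begin{IEEEproof}
Take $\PP_0$ uniform, $\varphi=\frac12\sqrt\tau\cos(\pi x_1)$, and $g=\cos(\pi x_1)/\pi$. Since $I(Q,\varphi)\leq\E^{\PP_0}\{\varphi^2\}\leq\tau$, every family is $(\tau,c\sqrt\tau)$-blind. It remains to obtain $D\geq c\min\{1,\eta\}$ in each case.

\emph{Laplace mechanism.} Let $\PP_0$ be uniform, $\Omega=2\pi\lceil1/\eta\rceil$, and $A=1/(3+3b^2\Omega^2)$. Let $v(s)=A\sin^3(\Omega s)$ on $[0,1]$ and $v=0$ elsewhere. This function is twice continuously differentiable. On $[0,1]$,
\begin{align*}
v(s)-b^2v''(s)=\frac14\sin(\Omega s)-\frac{1+9b^2\Omega^2}{12(1+b^2\Omega^2)}\sin(3\Omega s),
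\end{align*}
which has mean zero and is bounded by one. Take
\begin{align*}
\varphi(x)=\frac12\prod_{i=1}^d(v-b^2v'')(x_i),\qquad g(x)=\frac{1}{\Omega\sqrt d}\prod_{i=1}^d\sin(\Omega x_i).
\end{align*}
Then $\E^{\PP_0}\{g\varphi\}=8^{-d}/(2\Omega\sqrt d)\geq c\min\{1,\eta\}$. The convolution of $\varphi$ with the noise density is $\frac12\prod_iv(z_i)$, which vanishes outside the cube. On the cube, the density of $z$ is at least $((1-e^{-1/b})/2)^d\geq(2+2b)^{-d}$. Therefore
\begin{align*}
I(Q,\varphi)\leq(2+2b)^dA^{2d}\leq(1+b)^d(b\Omega)^{-4d}=\tau(\Omega\eta)^{-4d}\leq\tau.
\end{align*}

\emph{Gaussian mechanism.} Under $\PP_0$, let $x_1=(1+\cos\alpha)/2$ with $\alpha$ uniform on $[0,\pi]$, and let the other coordinates be zero. With $M=\lceil3/\eta\rceil$, take
\begin{align*}
\varphi(x)=\tfrac12\cos(M\arccos(2x_1-1)),\qquad g(x)=\int_0^{x_1}\sin(M\arccos(2s-1))\,\dd s.
\end{align*}
Integration by parts gives
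\begin{align*}
\E^{\PP_0}\{g\varphi\}=\frac{1}{4\pi M}\int_0^\pi\sin\alpha\,\sin^2(M\alpha)\,\dd\alpha\geq\frac1{4\pi M}\geq c\min\{1,\eta\}.
\end{align*}
Let $N_\sigma$ be the density of $\mathcal{N}(0,\sigma^2)$. Since $|\varphi|\leq1$,
\begin{align*}
I(Q,\varphi)\leq\E\big\{|\E\{\varphi|z\}|\big\}=\int_{\mathbb{R}}\bigg|\frac1{4\pi}\int_{-\pi}^\pi N_\sigma\Big(z_1-\frac{1+\cos\alpha}2\Big)e^{\ii M\alpha}\dd\alpha\bigg|\dd z_1.
\end{align*}
The inner integrand is entire and periodic in $\alpha$. We may therefore replace $\alpha$ by $\alpha+\ii a$, where $a=\frac12\log(1+\sigma^2M)$. For real $s$ and $s'$, we have $|N_\sigma(s+\ii s')|=N_\sigma(s)e^{s'^2/(2\sigma^2)}$. Also, $|\operatorname{Im}\cos(\alpha+\ii a)|\leq\sinh a$ and $\sinh^2a=\frac14(e^{2a}-1)(1-e^{-2a})\leq\sigma^2Ma/2$. Hence
\begin{align*}
I(Q,\varphi)\leq\exp\Big(-Ma+\frac{\sinh^2a}{8\sigma^2}\Big)\leq e^{-15Ma/16}.
\end{align*}
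By~\eqref{eq:G}, $Ma\geq3\Lambda/2$. Thus $I(Q,\varphi)\leq e^{-\Lambda}\leq\tau$.

\emph{All private mechanisms.} Let $\PP_0$ be uniform, let $u$ and $h$ be as in~\eqref{eq:par}, and now put $M=\lceil1/h\rceil\leq2/h$. We claim that $h^2/u\leq CS_M$. This is immediate if $u\geq1$ or $d=1$. For $d\geq3$, we have $h^2/u=h^{2-d}\leq M^{d-2}$. For $d=2$, we have $h\leq Cu^{1/4}$, so $h^2/u=\log(e/u)\leq C\log(eM)$.

Draw $\nu\in\mathcal{V}_M$ with probabilities $w_\nu$ and, for a small constant $c_1$, take
\begin{align*}
\varphi=c_1\eta\|\nu\|\phi_\nu,\qquad g=\frac{\phi_\nu}{\pi\|\nu\|}.
\end{align*}
Since $\eta\leq h$, we have $|\varphi|\leq2c_1\sqrt d$. Also, $\E^{\PP_0}\{g\varphi\}\geq c_12^{-d}\eta/\pi$. By Proposition~\ref{prop:info} and $|\mathcal{V}_M|\leq dM^2S_M$, the mean of $I(Q,\varphi)$ is
\begin{align*}
\frac{c_1^2\eta^2}{S_M}\sum_{\nu\in\mathcal{V}_M}I(Q,\phi_\nu)\leq c_1^2\tau\Big(\frac{6h^2}{uS_M}+12dh^2M^2\frac{\delta}{\tau+\delta}\Big)\leq Cc_1^2\tau.
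\end{align*}
Both requirements hold once $c_1$ is small enough in terms of $d$.
\end{IEEEproof}

We can now bound the excess risk of every learner from below.

\begin{theorem}\label{thm:lower}
Let $k\geq1$ be an integer, let $0<\beta\leq1/20$, and suppose that $t:=\log(2^{k+1}/\beta)\leq n$. Let $\Theta$ be $\{-1,1\}^k$ or $[-1,1]^k$, and let $\mathcal{Y}=\{2,4,\dots,2k\}$. Let $\mathcal{Q}$ and $\eta$ be as in any case of Proposition~\ref{prop:blind}. For every release protocol over $\mathcal{Q}$ and every learner, there are a loss and a distribution $\PP$ such that
\begin{align*}
\Pr\{R(\hat\theta)-J^*\geq c\,r(t/n)\}>\beta.
\end{align*}
The loss is linear in $\theta$, bounded by one, and $1$-Lipschitz in $(x,y)$. In particular, Assumptions~\ref{as:moment} and~\ref{as:loss} hold with $m\equiv1$ and $L\equiv1$.
\end{theorem}

\begin{IEEEproof}
Put $\tau=t/n$. Let $k'=k$ if $k\geq\log(1/\beta)$, and $k'=1$ otherwise. Take $\PP_0$ and independent copies $(\varphi_j,g_j)_{j\leq k'}$ of the random pair from Proposition~\ref{prop:blind}. Center each $g_j$ under $\PP_0$ and divide it by $\sqrt d$. Then $|g_j|\leq1$ and $D_j:=\frac14\E^{\PP_0}\{g_j\varphi_j\}\geq c\,r(\tau)$.

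Draw independent uniform signs $s_1,\dots,s_{k'}$. Under $\PP$, let $y$ be uniform on $\{2,\dots,2k'\}$ and, given $y=2j$, let $x$ have density $1+s_j\varphi_j/4$ with respect to $\PP_0$. Define $f_\theta(x,2j)=-\theta_jg_j(x)$ for $j\leq k'$, and $f_\theta=0$ at the remaining labels. Distinct labels are at distance at least two, so this loss has the stated properties. Moreover,
\begin{align}\label{eq:excess}
R(\hat\theta)-J^*=\frac1{k'}\sum_{j\leq k'}D_j(1-\hat\theta_js_j)\geq c\,r(\tau)H,
\end{align}
where $H$ is the fraction of indices $j\leq k'$ with $\operatorname{sign}(\hat\theta_j)\neq s_j$, and $\operatorname{sign}(0):=1$.

Fix $j$. Reveal to the learner all the random pairs and all the signs except $s_j$. Let $T_+$, $T_-$, and $T_0$ be the joint laws of this information and the transcript when $s_j$ is set to $1$, $-1$, and $0$, respectively. Then
\begin{align*}
\frac{\dd T_\pm}{\dd T_0}=\prod_{i:\,y_i=2j}(1\pm\mu_i),
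\end{align*}
where $\mu_i$ is the value at $z_i$ of $\frac14\E\{\varphi_j(x)|z\}$, computed for $x\sim\PP_0$ and the mechanism $Q_i$. Under $T_0$, the transcript is independent of $\varphi_j$, because neither the data distribution nor the protocol depends on it. Blindness therefore gives
\begin{align*}
\E^{T_0}\Big\{\sum_{i:\,y_i=2j}\mu_i^2\Big\}=\frac1{16}\sum_{i=1}^n\E^{T_0}\{\mathbf{1}_{y_i=2j}\,I(Q_i,\varphi_j)\}\leq\frac{t}{16k'}.
\end{align*}
As $|\mu_i|\leq1/8$, we have $\sqrt{1-\mu_i^2}\geq e^{-\mu_i^2}$. Jensen's inequality then yields $\int\sqrt{\dd T_+\dd T_-}\geq e^{-t/(16k')}$. By the Cauchy--Schwarz inequality, any guess of $s_j$ is wrong with probability at least
\begin{align*}
\frac12\int\min\{\dd T_+,\dd T_-\}\geq\frac14\Big(\int\sqrt{\dd T_+\dd T_-}\Big)^2\geq\frac14e^{-t/(8k')}.
\end{align*}
The same lower bound holds for $\E\{H\}$.

If $k\geq\log(1/\beta)$, then $t\leq4k'$ and $\E\{H\}\geq e^{-1/2}/4>3/20$. Since $H\leq1$, this implies $\Pr\{H\geq1/20\}>1/10>\beta$. Otherwise, $k'=1$ and $t\leq4\log(1/\beta)$, so $\Pr\{H=1\}\geq\sqrt\beta/4>\beta$. These probabilities are averages over the pairs and the signs. Some realization of them therefore satisfies $\Pr\{H\geq1/20\}>\beta$, and~\eqref{eq:excess} completes the proof.
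\end{IEEEproof}

The value of $t$ in Theorem~\ref{thm:lower} is the one used by Theorem~\ref{thm:main} for $2^k$ models and by Theorem~\ref{thm:convex} for $k$ parameters. For both kinds of model class, the optimal worst-case excess risk at confidence $1-\beta$ is thus of order $L\,r(t/n)$. The same is true of the gap between $J^*$ and a valid upper bound on the risk of the trained model.

\begin{remark}[Cost of Additive Noise]
Let $d\geq3$, $\delta=0$, and $b=d/\epsilon$. For $\epsilon\leq1$, a small radius $\rho$ requires $n\asymp t\epsilon^{-2}\rho^{-d}$ records with the best mechanism, and $n\asymp t\epsilon^{-3d}\rho^{-4d}$ with Laplace noise. For $\epsilon\geq1$, we have $\eS\asymp(\tau e^{-\epsilon})^{1/d}$, whereas $\eL\asymp\tau^{1/(4d)}/\epsilon$. Allowing $0<\delta\leq\tau$ does not change the order of $\eS$. For $\tau\leq\delta\leq\kappa$, its order is $\sqrt{\tau/\delta}\,(\delta/\kappa)^{1/d}$.
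\end{remark}

\begin{remark}[Scope of the Lower Bound]
The dependence on $k$ in Theorem~\ref{thm:lower} uses $k$ distinct labels. The case $k=1$ uses a constant label, so the dependence on $n$, $\beta$, and the privacy parameters is sharp also when whole records are protected. The bound is a worst case over Lipschitz losses. Smoother losses, or a mechanism designed with knowledge of the loss, can allow faster rates.
\end{remark}

\section{Conclusions}
We studied learning with Lipschitz losses from a dataset released under local differential privacy. Correcting the loss for the noise led to a distributionally-robust problem whose radius vanishes with the dataset size. Matching lower bounds identified the optimal radius for Laplace noise, for Gaussian noise, and over all locally private mechanisms that do not depend on the loss. The results are statistical: we have not optimized the constants, which grow at least exponentially with $d$ in our proofs, and the corrected training problems need not be convex. Efficient algorithms and the sharp dependence on $d$ are left for future work.

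\end{document}
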